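# On the Order of Additivity Needed for Ordinal Classification with the Choquet Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüllermeier and Fallah Tehrani observed that their lower bound on the VC dimension of the Choquet integral on $m$ attributes uses only binary instances and capacities of order $\lfloor m/2\rfloor$. This paper asks how far that observation can be improved: On binary attributes, which order is needed to obtain *all* Choquet classifiers with $r$ ordered classes? For two classes and $m\ge2$, the answer is exactly $\lfloor m/2\rfloor$. For four classes and large $m$, it is at least $(1/2+c_0)m$. For $2\le r\le m$, it lies between $(1-Cr^{-c})m$ and $m-\lfloor m/(40r)\rfloor$. Here $c_0,c,C$ are positive absolute constants. Thus a fixed number of classes can force an order of $0.99m$, although the Natarajan dimension on binary attributes stops growing by order $(m+r)/2$. The lower bounds hold even if non-monotone set functions are admitted.

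## 1 Introduction

The Choquet integral is used in machine learning as a monotone model that allows attributes to interact. Comparing it with one threshold gives a binary classifier, and comparing it with several gives an ordinal classifier [1]. Since a capacity on $m$ attributes has exponentially many parameters, one usually works with $k$-additive capacities [2]. One would like to know when this restriction costs nothing.

Hüllermeier and Fallah Tehrani [3] proved that Choquet classifiers shatter $\binom m{\lfloor m/2\rfloor}$ binary instances. Their Remark 2 points out that order $\lfloor m/2\rfloor$ is enough for this, and their conclusion raises the problem of choosing $k$. Ersek Uyanık et al. [4] later determined, by enumeration, the order required by each monotone Boolean function of at most six variables; see also [5]. Related work on polynomial threshold functions shows that almost all Boolean functions have threshold degree $(1/2+o(1))m$, whereas parity has threshold degree $m$ [6, 7]. Parity, however, is as far from monotone as possible.

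These facts suggest that, on binary attributes, interactions among many more than half of the attributes are dispensable as long as there are few classes. Let $K_r(m)$ be the least order that yields every monotone classifier with $r$ classes on $\{0,1\}^m$. We first give two elementary results that support the suggestion. Order $\lfloor(m+r)/2\rfloor-1$ attains the full Natarajan dimension for $2\le r\le m$, and $K_2(m)=\lfloor m/2\rfloor$ for $m\ge2$.

Our main results show that the suggestion is nevertheless false. We have $K_4(m)\ge(1/2+c_0)m$ for large $m$, and

$$\Big\lfloor \frac{m}{40r}\Big\rfloor\ \le\ m-K_r(m)\ \le\ \frac{Cm}{r^{c}}\qquad(2\le r\le m).$$

So the fraction of orders that can be spared decays polynomially in the number of classes. We know of no earlier lower bound beyond $(1/2+o(1))m$ for any fixed $r$.

Section 2 fixes notation, and Section 3 describes the classification model. Section 4 treats its Natarajan dimension. The bounds on $K_r(m)$ are proved in Section 5, and Section 6 lists what remains open.

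## 2 The Discrete Choquet Integral

### 2.1 Capacities as Polynomials

We identify a point $x\in Q_m=\{0,1\}^m$ with a subset of $\{1,\dots,m\}$. Its size $|x|$ is called its *level*, and $\bar x$ is its complement. The bottom and top points are $\mathbf 0$ and $\mathbf 1$. Two points are *neighbors* if they differ in exactly one coordinate.

Every function $p:Q_m\to\mathbb R$ has a unique expansion

$$p(x)=\sum_{T}\boldsymbol m_p(T)\prod_{j\in T}x_j ,\tag{1}$$

whose coefficients form the Möbius transform of $p$. The *degree* of $p$ is the degree of this polynomial. The functions of degree at most $k$ are also spanned by the characters $\chi_S(x)=(-1)^{|x\cap S|}$ with $|S|\le k$.

A *capacity* is a monotone function $\mu$ on $Q_m$ with $\mu(\mathbf 0)=0$ and $\mu(\mathbf 1)=1$. Its *order* of additivity is its degree. The Choquet integral of $x\in[0,1]^m$ is

$$\mathcal C_\mu(x)=\sum_{T\ne\emptyset}\boldsymbol m_\mu(T)\min_{j\in T}x_j .$$

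In particular, $\mathcal C_\mu(x)=\mu(x)$ for binary $x$.

### 2.2 Pure Degree

For functions on a cube, put $\langle f,g\rangle=\mathbf E\,fg$ and $\|f\|=\mathbf E|f|$, with respect to the uniform distribution. We write $f\otimes g$ for the product of $f$ and $g$ on disjoint sets of variables, so that $\|f\otimes g\|=\|f\|\,\|g\|$.

A function $\psi$ has *pure degree at least $d$* if $\langle\psi,p\rangle=0$ whenever $\deg p<d$. Such functions are the standard certificates for degree lower bounds [6]. Lower bounds on pure degree are preserved by linear combinations and add up under $\otimes$. Multiplication by a polynomial of degree $a$ lowers them by at most $a$. Finally, on $Q_n$ the function $(-1)^{|x|}P(x)$ has pure degree at least $n-\deg P$.

## 3 The Choquet Integral as a Tool for Ordinal Classification

A *rule with $r$ classes* is a monotone map $y:Q_m\to\{1,\dots,r\}$, not necessarily onto. A function $p$ *represents* $y$ with real thresholds $\beta_1\le\dots\le\beta_{r-1}$ if

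$$\beta_{y(x)-1}<p(x)\le\beta_{y(x)}\qquad\text{for all }x\in Q_m,$$

where $\beta_0=-\infty$ and $\beta_r=\infty$. For $2\le i\le r-1$, we call $\Delta_i=\beta_i-\beta_{i-1}$ the *width* of class $i$.

Let $\mathcal H^k_{m,r}$ be the class of rules represented by capacities of order at most $k$. Any non-constant monotone function becomes a capacity after an increasing affine transformation, so normalization can be ignored. The unrestricted Choquet class $\mathcal H^m_{m,r}$ contains every rule $y$: take $p(x)=y(x)+|x|/(2m)$ and $\beta_i=i+1/2$.

**Definition 1.** *$K_r(m)$ is the least $k$ such that $\mathcal H^k_{m,r}=\mathcal H^m_{m,r}$. Likewise, $K^*_r(m)$ is the least $k$ such that every rule with $r$ classes on $Q_m$ is represented by a polynomial of degree at most $k$, monotone or not.*

Clearly $K^*_r(m)\le K_r(m)$. Moreover, $K_r^*(m)$ is non-decreasing in both arguments, since one can add dummy attributes and empty classes. A few extra attributes force several rules to share their thresholds.

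**Lemma 1.** *Any $t$ rules $y_1,\dots,y_t$ with $r$ classes on $Q_n$ can be represented, with common thresholds, by polynomials of degree at most $K^*_r(n+t)$.*

*Proof.* On $Q_t\times Q_n$, consider the rule $y(u,x)=\max(\{1\}\cup\{y_j(x):u_j=1\})$. Take a representation of $y$ and fix $u$ to each unit vector in turn. ∎

## 4 The Natarajan Dimension

The usual counterpart of the VC dimension for several classes is the following notion [8].

**Definition 2.** *A class $\mathcal H$ shatters a set $\mathcal D$ if one can attach two distinct labels to each point of $\mathcal D$ so that every choice of one of the two labels per point is realized in $\mathcal H$. The Natarajan dimension of $\mathcal H$ is the largest size of a shattered set.*

In terms of this dimension, Remark 2 of [3] extends to several classes without difficulty.

**Proposition 1.** *Let $2\le r\le m$ and $t=\lfloor(m+r)/2\rfloor-1$. For every $k\ge t$, the Natarajan dimension of $\mathcal H^k_{m,r}$ is the sum of the $r-1$ largest binomial coefficients $\binom mj$.*

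*Proof.* Let a shattered set have labels $a(x)<a'(x)$. If $x\subsetneq v$ both belong to it, monotonicity gives $a'(x)\le a(v)$. Hence the set contains no chain of $r$ points. By a theorem of Erdős [9], such a set is no larger than the union of the $r-1$ largest levels.

These levels are $\beta_i=t-r+1+i$ for $1\le i\le r-1$. Any assignment of signs to their points is interpolated by a polynomial $g$ of degree at most $t$, because the terms of (1) with $|T|>t$ vanish there. For small $\delta>0$, the function $|x|+\delta g(x)$ is strictly monotone. It puts each point of level $\beta_i$ into class $i$ or $i+1$, according to its sign. ∎

## 5 The Order Needed for All Classifiers

### 5.1 Two Classes

For two classes, the equality of dimensions reflects an equality of model classes. The argument is short and may be folklore.

**Theorem 1.** *For $m\ge2$, we have $K_2(m)=K_2^*(m)=\lfloor m/2\rfloor$.*

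*Proof.* Let $k=\lfloor m/2\rfloor$ and let $y$ be a rule. Put

$$p(x)=|x|-k-\tfrac12+m\sum_{\substack{y(A)=2\\|A|\le k}}\ \prod_{j\in A}x_j-m\sum_{\substack{y(A)=1\\|A|>k}}\ \prod_{j\notin A}(1-x_j).$$

This function is strictly monotone and has degree at most $k$. If $y(x)=2$, the second sum vanishes, and either $|x|>k$ or the first sum is at least 1. Hence $p(x)>0$. In the same way, $y(x)=1$ implies $p(x)<0$.

For the lower bound, consider $\psi=\prod_{j=1}^k(x_{2j-1}-x_{2j})$ on $Q_{2k}$. It is supported on level $k$ and has pure degree at least $k$. Put a point into class 2 if and only if it contains a point at which $\psi>0$. Every representation $p$ satisfies $\langle\psi,p-\beta_1\rangle>0$, so $\deg p\ge k$. ∎

### 5.2 Four Classes

**Theorem 2.** *There is $c_0>0$ such that $K_4(m)\ge K_4^*(m)\ge(1/2+c_0)m$ for all sufficiently large $m$.*

We construct a function of large pure degree that has most of its mass on the highest level of its support. For $\psi$ on $Q_n$ with $n$ even, let $M_j(\psi)$ be the norm of $\psi$ times the indicator of level $n/2+j$. We say that $\psi$ has *excess* $J$ if its pure degree is at least $n/2+J$. The next lemma removes almost all mass from the middle level at no cost in excess.

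**Lemma 2.** *Let $\psi$ have excess $J$ and let $\delta>0$. On some cube of even dimension, there is a function $\psi'$ of excess $J$ with $M_0(\psi')\le\delta$ and $M_j(\psi')=M_j(\psi)$ for all $j\ne0$.*

*Proof.* Let $\psi$ be defined on $Q_n$. For each perfect matching of the coordinates, the product of the differences $x_i-x_j$ over its pairs has pure degree at least $n/2$. The union of the supports of these products is the middle level. A generic linear combination $\sigma$ therefore has exactly this level as its support. Normalize it so that $\|\sigma\|=1$. For even $N$, put

$$\psi'(x^1,\dots,x^N)=\frac1N\sum_{l=1}^N(-1)^l\,\psi(x^l)\prod_{i\ne l}\sigma(x^i).$$

This function has excess $J$. The $l$-th term vanishes unless all blocks other than $x^l$ have level $n/2$. Away from the middle level, the terms thus have disjoint supports, and $M_j(\psi')=M_j(\psi)$ follows for $j\ne0$. On the middle level, only points all of whose blocks have level $n/2$ contribute. Hence

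$$M_0(\psi')=\mathbf E\,\Big|\frac1N\sum_{l=1}^N(-1)^l\frac{\psi(X^l)}{\sigma(X^l)}\Big|,$$

where the $X^l$ are independent with density $|\sigma|$. The average has mean zero and variance $O(1/N)$, so a large $N$ suffices. ∎

*Proof of Theorem 2.* The function $4(-1)^{|x|}$ on $Q_2$ has excess 1 and $M_{\pm1}=1$. Apply Lemma 2, take the tensor square, and apply Lemma 2 again. On some cube $Q_a$, this gives a function of excess 2 with

$$M_{\pm2}=1,\qquad M_{\pm1}\le2\delta,\qquad M_0\le\delta,$$

and no other mass. Multiply it by $(|x|-a/2+2)/4$, which removes $M_{-2}$. The result $\psi$ has excess 1 and vanishes above level $a/2+2$. For $\delta=1/300$, it satisfies

$$M_2(\psi)=1,\qquad \sum_{j\ge0}8^jM_{2-j}(\psi)\le2 .$$

Next we take a tensor power and delete its leading error terms by a univariate polynomial, a device used by Sherstov [10]. The function $\psi^{\otimes n}$ vanishes above level $t=n(a/2+2)$. Its masses $\nu_j$ on the levels $t-j$ satisfy $\nu_0=1$ and $\sum_j8^j\nu_j\le2^n$. Let $d=\lfloor n/2\rfloor$ and

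$$R(j)=\prod_{i=1}^{d}(1-j/i),\qquad \Psi(x)=R(t-|x|)\,\psi^{\otimes n}(x).$$

Then $\Psi$ has pure degree at least $n(a+1)/2$ and mass 1 on level $t$. We have $R(j)=0$ for $1\le j\le d$, and $|R(j)|=\binom{j-1}d\le2^j$ for $j>d$. The remaining mass of $\Psi$ is therefore at most $4^{-d-1}2^n\le1/2$.

Define two rules $y^+,y^-$ on $Q_{an}$. Put $y^\pm(x)=4$ if $|x|>t$, or if $|x|=t$ and $\pm\Psi(x)>0$. Otherwise put $y^\pm(x)=2$. Define two more rules by $\tilde y^\pm(x)=5-y^\pm(\bar x)$.

Suppose that $K_4^*(an+4)<n(a+1)/2$, and take representations $p^\pm,\tilde p^\pm$ as in Lemma 1. On level $t$ we have $\Psi\cdot(p^+-p^-)\ge|\Psi|\Delta_3$. Below it we have $|p^+-p^-|\le\Delta_2$. Consequently,

$$0=\langle\Psi,p^+-p^-\rangle\ge\Delta_3-\Delta_2/2 .$$

The same argument applied to $\tilde p^-(\bar x)-\tilde p^+(\bar x)$ gives $0\ge\Delta_2-\Delta_3/2$. Hence $\Delta_2=0$, which is impossible because class 2 is not empty.

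It follows that $K_4^*(m)\ge\lfloor(m-4)/a\rfloor(a+1)/2$. We may take $c_0=1/(4a)$. ∎

### 5.3 Many Classes

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $2\le r\le m$,*

$$(1-Cr^{-c})\,m\ \le\ K_r^*(m)\ \le\ K_r(m)\ \le\ m-\Big\lfloor\frac m{40r}\Big\rfloor .$$

For the lower bound, we construct a random polynomial of small degree whose mass is concentrated on an error-correcting code. Codewords are far apart, so their labels can be moved up or down independently without violating monotonicity. As in Section 5.2, this leads to incompatible inequalities between the class widths.

We need four auxiliary lemmas. Write $\operatorname{err}_d(f)=\min\{\|f-q\|:\deg q\le d\}$. The first proof uses the noise operator with a complex parameter, a method developed for polynomial inequalities on the cube in [11].

**Lemma 3.** *There is an integer $b\equiv15\pmod{20}$ such that, with $D=2b/5$, the function $h(x)=(-1)^{\lfloor|x|/2\rfloor}$ on $Q_b$ satisfies $\operatorname{err}_{Dn}(h^{\otimes n})\le\frac12\,16^{-n}$ for all $n\ge1$.*

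*Proof.* With $\mathrm i=\sqrt{-1}$, we have

$$h(x)=\tfrac{1-\mathrm i}2\,\mathrm i^{|x|}+\tfrac{1+\mathrm i}2\,(-\mathrm i)^{|x|}.\tag{2}$$

Let $N=bn$. By (2), $h^{\otimes n}$ is a linear combination of functions

$$\phi(x)=\prod_{j=1}^N\frac{1+\mathrm i s_j(-1)^{x_j}}{\sqrt2},\qquad s_j\in\{-1,1\},$$

and the moduli of the coefficients sum to $2^{n/2}$. To approximate $\phi$, fix $\rho>1$, let $\lambda=1/(2(1+\rho)^2)$, and put

$$\Phi(z)=e^{\lambda N(1+z^2)/2}\prod_{j=1}^N\frac{1+zs_j(-1)^{x_j}}{\sqrt2}=\sum_{l\ge0}\Phi_l\,z^l .$$

Then $\Phi(\mathrm i)=\phi$, and $\Phi_l$ has degree at most $l$ in $x$.

Let $|z|^2=\rho$ and $v=\rho+\operatorname{Re}z^2$. Since $|1-z^2|^2=(1+\rho)^2-2v$, we have $|1-z^2|\le1+\rho-v/(1+\rho)$. Therefore

$$\Big(\frac{|1+z|+|1-z|}2\Big)^2=\frac{1+\rho+|1-z^2|}2\le(1+\rho)e^{-\lambda v}.$$

By independence of the coordinates, $\|\Phi(z)\|\le\big(\frac{1+\rho}2e^{-\lambda(\rho-1)}\big)^{N/2}$ on this circle. Cauchy's estimate now gives

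$$\Big\|\phi-\sum_{l\le2N/5}\Phi_l\,\mathrm i^l\Big\|\le\frac{e^{Nu(\rho)/2}}{1-\rho^{-1/2}},\qquad u(\rho)=\ln\frac{1+\rho}2-\frac{\rho-1}{2(1+\rho)^2}-\frac25\ln\rho .$$

Here $u(1)=0$ and $u'(1)=\frac12-\frac18-\frac25<0$. So we can fix $\rho>1$ with $u(\rho)<0$. Summing the approximations and taking real parts, we obtain $\operatorname{err}_{Dn}(h^{\otimes n})\le C_0\,2^{n/2}e^{-\gamma bn}$ with absolute constants $C_0,\gamma>0$. Any sufficiently large $b\equiv15\pmod{20}$ will do. ∎

Fix this $b$. Define $H_L$ on $Q_{b^L}$ by $H_0(x)=(-1)^x$ and

$$H_{L+1}(x^1,\dots,x^b)=h(v_1,\dots,v_b),\qquad\text{where }(-1)^{v_j}=H_L(x^j).$$

By (2) and $b\equiv3\pmod4$, the function $h$ has mean zero. Flipping a given coordinate changes $h$ exactly when the other coordinates have odd sum. By induction, $H_L$ has mean zero, and flipping a given coordinate changes it with probability $2^{-L}$.

The next proof replaces monomials one by one with exponentially accurate approximations, following an idea of Sherstov [12].

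**Lemma 4.** *For $L\ge0$, $n\ge1$ and $0\le j\le n$, we have $\operatorname{err}_{D^Ln}(H_L^{\otimes j})\le16^{-n}$.*

*Proof.* For each $L$, it suffices to treat $j=n$. Indeed, one can then fix the last $n-j$ blocks at a value where the error is at most its average, and correct the sign.

The case $L=0$ is trivial. For the inductive step, take the approximation $q=\sum_{|S|\le Dn}c_S\chi_S$ of $h^{\otimes n}$ from Lemma 3. It has at most $2^{bn}$ terms, and $|c_S|\le\|q\|\le2$. Substitute copies of $H_L$ for the signs of its variables. These copies are independent uniform signs, so the error does not change.

Each $\chi_S$ has now become a product of at most $Dn$ copies of $H_L$. By induction, it can be approximated with degree $D^{L+1}n$ and error $16^{-Dn}$. As $b\ge15$, the total error is at most

$$\tfrac12\,16^{-n}+2\cdot2^{bn}16^{-Dn}=\tfrac12\,16^{-n}+2^{1-3bn/5}\le16^{-n}.\qquad∎$$

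From now on, let $L\ge4$, $B=b^L$ and $\varepsilon=bL(4/5)^L$. We write $\oplus$ for addition modulo 2.

**Lemma 5.** *There are functions $f,q$ on $Q_B$ such that $\|f\|=1$, the support of $f$ contains no two neighbors, $\deg q\le\varepsilon B$, and $\|f-q\|\le4^{-L}$.*

*Proof.* Let $N=bL2^L$. Choose $\omega_1,\dots,\omega_N\in Q_B$ independently and uniformly, and put

$$g_\omega(x)=\prod_{j=1}^N\big(1+H_L(x\oplus\omega_j)\big).$$

For each fixed $x$, the $N$ arguments are independent and uniform, so $\mathbf E_\omega g_\omega(x)=1$. Expand the product and apply Lemma 4 to its $2^N$ terms. This gives a polynomial $q_\omega$ of degree at most $D^LN=\varepsilon B$ with $\mathbf E_\omega|g_\omega(x)-q_\omega(x)|\le8^{-N}\le8^{-L}$.

Let $f_\omega(x)=g_\omega(x)$ if $g_\omega$ vanishes at all neighbors of $x$, and $f_\omega(x)=0$ otherwise. A single factor of $g_\omega$ is non-zero at two given neighbors with probability $(1-2^{-L})/2$. A union bound yields

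$$\mathbf E_\omega|g_\omega(x)-f_\omega(x)|\le B(1-2^{-L})^N\le b^Le^{-bL}\le8^{-L}.$$

Thus $\mathbf E_\omega\|f_\omega-q_\omega\|\le2\cdot8^{-L}<4^{-L}(1-8^{-L})\le4^{-L}\,\mathbf E_\omega\|f_\omega\|$. Choose $\omega$ with $\|f_\omega-q_\omega\|<4^{-L}\|f_\omega\|$, and normalize. ∎

We now pass from distance two to distance linear in the dimension. For this we use the codes of Gallager and Tanner [13, 14] and the unique-neighbor argument of [15].

**Lemma 6.** *Let $n$ be a positive multiple of $B$. There are random functions $F_\omega,P_\omega$ on $Q_n$, with $\omega$ ranging over a finite set, such that:*

1. *Distinct points in the support of $F_\omega$ have Hamming distance greater than $n/(2000B^3)$.*
2. *$\deg P_\omega\le6\varepsilon n$.*
3. *For every $x$, $\mathbf E_\omega|F_\omega(x)|=1$ and $\mathbf E_\omega|F_\omega(x)-P_\omega(x)|\le e^{-n/B^2}$.*

*Proof.* Take three independent uniformly random partitions of the coordinates into blocks of size $B$. Let $V$ be a set of $j$ coordinates, where $1\le j\le n/(2000B^3)$.

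In one partition, reveal the positions of the elements of $V$ in turn. Each lands in an already occupied block with conditional probability at most $jB/n$. If no block meets $V$ in exactly one element, this happens at least $j/2$ times, which has probability at most $2^j(jB/n)^{j/2}$. The probability that some $V$ has this defect in all three partitions is at most

$$\sum_j\Big(\frac{en}j\Big)^j8^j\Big(\frac{jB}n\Big)^{3j/2}\le\sum_{j\ge1}\Big(\frac{8e}{\sqrt{2000}}\Big)^j<1 .$$

So we can fix $T=3n/B$ blocks $I_1,\dots,I_T$ such that every such $V$ meets one of them in exactly one element. For independent uniform $\omega_j\in Q_B$, put

$$F_\omega(x)=\prod_{j=1}^Tf(x|_{I_j}\oplus\omega_j),$$

with $f$ from Lemma 5. Two distinct points at distance at most $n/(2000B^3)$ restrict to neighbors on some block. This proves property 1.

Let $\tau=2^{-L}$, so that $\tau\le\min\{\varepsilon,1/16\}$. Write each factor as $q+(f-q)$ and expand. Let $P_\omega$ be the sum of the terms with at most $\tau T$ factors $f-q$. Its degree is at most $(\varepsilon+\tau)BT\le6\varepsilon n$.

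For fixed $x$, the $T$ arguments are independent and uniform. Hence $\mathbf E_\omega|F_\omega(x)|=1$, and the expected error is at most

$$\sum_{j>\tau T}\binom Tj\tau^{2j}(1+\tau^2)^{T-j}\le2^{-\tau T}(1+3\tau^2)^T\le e^{-\tau T/2}\le e^{-n/B^2}.\qquad∎$$

*Proof of Theorem 3, lower bound.* By enlarging $C$, we may assume $r\ge b^{16}$. Let $L=\lfloor\frac14\log_br\rfloor$. Then $L\ge4$ and $m\ge r\ge B^4\ge50000B^3$. Let $n$ be the largest multiple of $B$ not exceeding $m-18000B^3$, and put

$$w=\Big\lfloor\frac n{4000B^3}\Big\rfloor\ge1,\qquad s=4+\Big\lceil\frac{n-1}w\Big\rceil\le9000B^3\le r .$$

We claim that

$$K_s^*(n+2s)\ge(1-6\varepsilon)n .\tag{3}$$

This suffices. Since $n+2s\le m$ and $m-n\le19000B^3\le19000\,m/B$, it gives

$$m-K_r^*(m)\le(19000/B+6\varepsilon)m=O(0.9^L m)=O(r^{-c}m)$$

for an absolute $c>0$.

*Bands.* Define $\ell(x)=2+\lceil|x|/w\rceil$ for $x\in Q_n\setminus\{\mathbf 1\}$, and $\ell(\mathbf 1)=s-1$. We call $\{x:\ell(x)=i\}$ band $i$ and denote its size by $n_i$. The non-empty bands are those with $2\le i\le s-1$. Band 2 is $\{\mathbf 0\}$, and band $s-1$ is $\{\mathbf 1\}$. Every point of a band adjacent to band $i$ lies within distance $w$ of band $i$. Therefore, for $2\le i\le s-1$,

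$$n_{i-1}+n_i+n_{i+1}\le n_i(en/w)^w\le n_i(4000eB^3)^{n/(4000B^3)}<n_i\,e^{n/B^2}.\tag{4}$$

*Two rules for each $\omega$.* Let $Z_\omega$ be the support of $F_\omega$, and let $\psi_\omega(x)=(-1)^{|x|}P_\omega(x)$. This function has pure degree at least $(1-6\varepsilon)n$. With the convention $\operatorname{sgn}0=1$, put

$$y_\omega^\pm(x)=\ell(x)\pm\operatorname{sgn}\psi_\omega(x)\qquad(x\in Z_\omega).$$

For $x\notin Z_\omega$, put

$$y^\pm_\omega(x)=\max\big(\{2,\ \ell(x)-1\}\cup\{y^\pm_\omega(v):v\in Z_\omega,\ v\subseteq x\}\big).\tag{5}$$

These maps take values in $\{1,\dots,s\}$, and they are monotone. Indeed, if $v\subsetneq x$ both lie in $Z_\omega$, then $|x|-|v|>2w$, so $\ell(x)\ge\ell(v)+2$ and $y^\pm_\omega(v)\le y_\omega^\pm(x)$. The right side of (5) is monotone on the whole cube, and it therefore agrees with $y^\pm_\omega$ on $Z_\omega$ too. The only possible exception is $y^\pm_\omega(\mathbf 0)=1$, which does not affect monotonicity.

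For $x\notin Z_\omega$, both labels lie in $\{2,\dots,s-1\}$ and differ from $\ell(x)$ by at most one. In particular, the two classes of infinite width are used only on $Z_\omega$.

*An inequality between widths.* Suppose that polynomials $p^\pm$ of degree less than $(1-6\varepsilon)n$ represent $y_\omega^\pm$ with common thresholds. At a point $x\in Z_\omega$, their values lie on opposite sides of class $\ell(x)$, and

$$\psi_\omega(x)\big(p^+(x)-p^-(x)\big)\ge|\psi_\omega(x)|\,\Delta_{\ell(x)} .$$

At any other point, $|p^+(x)-p^-(x)|$ is at most the sum of the widths $\Delta_i$ with $2\le i\le s-1$ and $|i-\ell(x)|\le1$. Since $\langle\psi_\omega,p^+-p^-\rangle=0$, summation over $x$ gives

$$\sum_{i=2}^{s-1}a_i(\omega)\Delta_i\le0,\qquad a_i(\omega)=\sum_{\substack{x\in Z_\omega\\ \ell(x)=i}}|\psi_\omega(x)|-\sum_{\substack{x\notin Z_\omega\\|\ell(x)-i|\le1}}|\psi_\omega(x)| .\tag{6}$$

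*Averaging.* On $Z_\omega$ we have $|\psi_\omega|\ge|F_\omega|-|F_\omega-P_\omega|$, and elsewhere $|\psi_\omega|=|F_\omega-P_\omega|$. Lemma 6 and (4) imply

$$\mathbf E_\omega a_i(\omega)\ge n_i-e^{-n/B^2}(n_{i-1}+n_i+n_{i+1})>0\qquad(2\le i\le s-1).$$

By Carathéodory's theorem, the vector of these means is a convex combination of at most $s-1$ of the vectors $(a_i(\omega))_i\in\mathbb R^{s-2}$. These values of $\omega$ determine fewer than $2s$ rules.

If (3) were false, Lemma 1 would represent all these rules with common thresholds and degree less than $(1-6\varepsilon)n$. The corresponding convex combination of the inequalities (6) would force $\Delta_2=\dots=\Delta_{s-1}=0$. But $Z_\omega$ contains no two neighbors, so some point lies outside it, and this point belongs to one of the classes $2,\dots,s-1$. That class has positive width. This contradiction proves (3). ∎

*Proof of Theorem 3, upper bound.* Let $d=\lfloor m/(40r)\rfloor$. We may assume $d\ge1$, so that $m\ge80$ and $d\le m/80$. Put $\lambda=2\cdot16^d$, and note that $\lambda^r\le2^{5dr}\le2^{m/8}$. Given a rule $y$, define

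$$g(x)=\mathbf E_S\,\lambda^{y(x\setminus S)},$$

where $S$ is a uniformly random set of $d$ attributes. Then $g$ is monotone, $\deg g\le m-d$, and $g\le\lambda^y$. If $|x|\le7m/8$, the set $S$ misses $x$ with probability at least $(1/8-d/m)^d\ge16^{-d}$. For such $x$, we get $g(x)\ge2\lambda^{y(x)-1}$.

Let $G=g$ on the levels up to $7m/8$, and $G=\lambda^y$ above them. Then $G$ is monotone, and $\lambda^{y-1}+1\le G\le\lambda^y$ everywhere. Let $G'$ be obtained from the character expansion of $G$ by deleting the terms of degree greater than $m-d$.

The deleted coefficients are those of $G-g$. By the entropy bound for binomial sums, $G-g$ is supported on at most $2^{0.55m}$ points, and at most $2^{0.1m}$ terms are deleted. Hence, pointwise,

$$|G-G'|\le2^{0.1m}\cdot2^{0.55m-m}\lambda^r\le\eta:=2^{-m/5}.$$

The function $p(x)=G'(x)+3\eta|x|$ is therefore strictly monotone and has degree at most $m-d$. Moreover, $|p-G|\le(3m+1)\eta<1/2$. Thus $p$ represents $y$ with thresholds $\beta_i=\lambda^i+1/2$. ∎

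*Remark 1.* Fix $\alpha<1$. By Theorem 3, there is an $r$, independent of $m$, such that $\mathcal H^k_{m,r}\ne\mathcal H^m_{m,r}$ for all $m\ge r$ and $k\le\alpha m$. By Proposition 1, these classes have the same Natarajan dimension once $k\ge(m+r)/2$. A choice of $k$ based on this dimension alone does not detect the loss.

*Remark 2.* Every rule on $Q_m$ is the restriction of a Choquet classifier on $[0,1]^m$. The lower bounds in Theorems 1–3 therefore apply to every instance space between $\{0,1\}^m$ and $[0,1]^m$. The upper bounds and Proposition 1 concern binary attributes only.

## 6 Concluding Remarks

On binary attributes and with two classes, the observation of [3] holds in its strongest form: order $\lfloor m/2\rfloor$ gives every Choquet classifier, and no smaller order does. With four classes, this fails by an amount linear in $m$. With a sufficiently large fixed number of classes, almost the full order is needed. These statements concern exact representation in the worst case, and they do not rule out good low-order approximations on a given data set.

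Two questions remain open. First, we do not know whether $K_3(m)=(1/2+o(1))m$. Our lower bounds beyond $m/2$ compare at least two class widths, and three classes provide only one. Second, the exponent $c$ obtained in Theorem 3 is very small, while the upper bound shows only that it cannot exceed 1. It would be interesting to determine the true rate.

## References

1. A. Fallah Tehrani and E. Hüllermeier. Ordinal Choquistic regression. In *Proceedings EUSFLAT–2013*, Milan, Italy, 2013.
2. M. Grabisch. k-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92(2):167–189, 1997.
3. E. Hüllermeier and A. Fallah Tehrani. On the VC-dimension of the Choquet integral. In *Proceedings IPMU–2012, Part 1*, Catania, Italy, 2012.
4. E. Ersek Uyanık, O. Sobrie, V. Mousseau, and M. Pirlot. Enumerating and categorizing positive Boolean functions separable by a k-additive capacity. *Discrete Applied Mathematics*, 229:17–30, 2017.
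5. E. Ersek Uyanık. Elicitation of the parameters of a multi-criteria sorting model. arXiv:2611.13062, 2026.
6. J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14(2):135–148, 1994.
7. R. O'Donnell and R. A. Servedio. Extremal properties of polynomial threshold functions. *Journal of Computer and System Sciences*, 74(3):298–312, 2008.
8. B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.
9. P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.
10. A. A. Sherstov. Strong direct product theorems for quantum communication and query complexity. *SIAM Journal on Computing*, 41(5):1122–1165, 2012.
11. A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406, 2019.
12. A. A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 9:593–615, 2013.
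13. R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
14. R. M. Tanner. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, 27(5):533–547, 1981.
15. M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722, 1996.
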